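# Lower Bounds on Incomparability for Extension-ranking Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extension-ranking semantics orders the sets of arguments of an abstract argumentation framework. It generalises an extension semantics if its most plausible sets are exactly the extensions. The preferred and semi-stable rankings of Skiba et al. can leave exponentially many extensions pairwise incomparable, and we ask how far any other generalisation can reduce this number. Our lower bounds apply to all polynomial-time rankings, assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. They apply unconditionally to all rankings that are invariant under counting logic with $o(n)$ variables, where $n$ is the number of arguments. For the semi-stable semantics, no such ranking has a smaller base of exponential growth than that of Skiba et al. For the stage semantics, each such ranking leaves $3^{n/3-o(n)}$ extensions pairwise incomparable for infinitely many $n$, although no framework has more than $3^{n/3}$ stage extensions. For the preferred semantics we obtain $2^{n/3-o(n)}$, which leaves a gap to the upper bound $3^{n/3}$.

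*Keywords:* Abstract Argumentation, Extension-ranking semantics, Lower Bounds, Counting Logic

## 1. Introduction

In abstract argumentation [7], a debate is modelled as a directed graph of arguments and attacks, and an extension semantics selects the sets of arguments that can be accepted together. Skiba, Rienstra, Thimm, Heyninck and Kern-Isberner [17, 18] refine this selection to a preorder on all sets, called an *extension ranking*. Their central requirement is that the most plausible sets are exactly the extensions. Their main rankings are efficient to evaluate, but often decline to compare two sets.

**Example 1.** Two witnesses, $a$ and $b$, contradict each other. Three self-undermining rumours $s_1,s_2,s_3$ are also circulating. Witness $a$ refutes $s_1$, and witness $b$ refutes $s_2$ and $s_3$. The resulting framework $F_1$ has the attacks $(a,b)$, $(b,a)$, $(a,s_1)$, $(b,s_2)$, $(b,s_3)$ and $(s_i,s_i)$ for $i=1,2,3$.

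Both $\{a\}$ and $\{b\}$ are semi-stable extensions. They leave different rumours unanswered, so the semi-stable ranking of Skiba et al. finds them incomparable. Counting the unanswered rumours makes them comparable, but removes $\{a\}$ from the top. The only way to compare them and keep both at the top is to tie them.

Skiba et al. try to remove incomparability through cardinality-based and voting-based variants. We study the limits of any such attempt. The *incomparability rate* $\gamma(\tau)$ of a ranking $\tau$ is the base of the exponential growth, in the worst case, of the number of pairwise incomparable most plausible sets. Total rankings have rate $1$.

We consider two classes of rankings. The first consists of the polynomial-time rankings, for which we assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. The second consists of the rankings invariant under counting logic with $o(n)$ variables, for which we assume nothing. For both classes we prove the following.

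- Every generalisation of the semi-stable semantics has at least the rate of the ranking $\mathsf{r\text{-}sst}$ of Skiba et al. Their ranking therefore has the optimal rate.
- Every generalisation of the stage semantics has rate exactly $3^{1/3}$, which is the rate obtained by never comparing two distinct extensions.
- Every generalisation of the preferred semantics has rate at least $2^{1/3}$. We do not know whether this bound is tight.

No principle other than generalisation is needed. Although the complexity assumption concerns only polynomial time, it yields exponential bounds, in two cases with the optimal base.

Section 2 recalls the background, and Section 3 states the main result. Section 4 constructs the frameworks behind it, and Section 5 shows why their extensions cannot be tied. Section 6 draws consequences for the aggregation of base relations. We discuss related work in Section 7 and conclude in Section 8. The proofs are in the appendix.

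## 2. Preliminaries

### 2.1. Extension Semantics

An *argumentation framework* (AF) is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$, and let
$$\mathsf{Unatt}_F(E)=A\setminus(E\cup E^+).$$
The set $E$ is *conflict-free* if $E\cap E^+=\emptyset$. It *defends* an argument if it attacks all attackers of that argument. It is *admissible* if it is conflict-free and defends its members.

**Definition 1.** A set is

- a *preferred* extension ($\mathsf{pr}$) if it is a $\subseteq$-maximal admissible set [7];
- a *semi-stable* extension ($\mathsf{sst}$) if it is admissible and has $\subseteq$-minimal $\mathsf{Unatt}_F$ among the admissible sets [5];
- a *stage* extension ($\mathsf{stg}$) if it is conflict-free and has $\subseteq$-minimal $\mathsf{Unatt}_F$ among the conflict-free sets [20].

This definition of $\mathsf{sst}$ is equivalent to the one through complete extensions, and every semi-stable extension is preferred [5]. Unless stated otherwise, $\sigma\in\{\mathsf{sst},\mathsf{stg},\mathsf{pr}\}$. An AF with $n$ arguments has at most $3^{n/3}$ $\sigma$-extensions [9], as a consequence of the Moon–Moser bound [15].

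### 2.2. Extension-ranking Semantics

**Definition 2** ([18]). A *base relation* assigns to each AF $F=(A,R)$ a binary relation on $2^A$. An *extension-ranking semantics* $\tau$ is a base relation whose values $\sqsupseteq^\tau_F$ are preorders. Two sets are *tied*, written $E\equiv^\tau_F E'$, if each is at least as plausible as the other. We write $\max_\tau(F)$ for the sets with no set strictly above them. The semantics $\tau$ satisfies *$\sigma$-generalisation* if $\max_\tau(F)=\sigma(F)$ for all $F$.

Besides $\mathsf{Unatt}$, Skiba et al. measure three defects of a set $E$:

- $\mathsf{Conflicts}$ collects the attacks inside $E$.
- $\mathsf{Undef}$ collects the members that $E$ does not defend.
- $\mathsf{Condef}$ collects the new arguments obtained by repeatedly adding defended arguments that do not attack $E$.

Each defect gives a base relation in which a $\subseteq$-smaller defect is better. The base relation $\mathsf{maxi}$ prefers supersets. In a lexicographic combination $\mathsf{lex}$, the first relation that does not report a tie decides. We use
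$$\begin{aligned}
\mathsf{r\text{-}sst}&=\mathsf{lex}(\mathsf{Conflicts},\mathsf{Undef},\mathsf{Condef},\mathsf{Unatt}),\\
\mathsf{r\text{-}pr}&=\mathsf{lex}(\mathsf{Conflicts},\mathsf{Undef},\mathsf{maxi}),\\
\mathsf{r\text{-}stg}&=\mathsf{lex}(\mathsf{Conflicts},\mathsf{Unatt}).
\end{aligned}$$
The first two generalise $\mathsf{sst}$ and $\mathsf{pr}$ [18]. The third is mentioned in [18] without a name. It generalises $\mathsf{stg}$, because it puts the conflict-free sets above all others and compares them by $\mathsf{Unatt}$.

Under $\mathsf{r\text{-}sst}$ and $\mathsf{r\text{-}stg}$, two extensions are tied exactly when they have the same $\mathsf{Unatt}$. Under $\mathsf{r\text{-}pr}$, distinct extensions are never tied. Finally, $\mathsf{LD}^\sigma$ is the total ranking with the $\sigma$-extensions on one level and all other sets on a lower one.

### 2.3. Complexity and Counting Logic

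A base relation is *tractable* if, given $F,E,E'$, one can decide in polynomial time whether it relates $E$ to $E'$. If $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, the polynomial hierarchy collapses [21].

The logic $C^k$ is first-order logic with $k$ variables and quantifiers "there are at least $i$ elements". Two structures are *$C^k$-equivalent* if they satisfy the same sentences of $C^k$.

**Definition 3** (cf. [2]). A base relation has *counting width* at most $k(n)$ if it gives the same answer on any two $C^{k(n)}$-equivalent structures $(A,R,E,E')$ with $n$ arguments.

Every relation definable in fixed-point logic with counting has bounded counting width (see [2]). The defects above are first-order definable, except for $\mathsf{Condef}$, which needs an inflationary fixed point. Hence the three rankings $\mathsf{r\text{-}}\sigma$ and their cardinality-based variants have bounded counting width. They are also tractable.

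## 3. Incomparability of Extension-ranking Semantics

Two most plausible sets are either tied or incomparable. We count the resulting classes.

**Definition 4.** Let $\mathrm{inc}_\tau(F)$ be the largest number of pairwise incomparable sets in $\max_\tau(F)$. Let $\mathrm{inc}_\tau(n)$ be its maximum over AFs with at most $n$ arguments. The *incomparability rate* of $\tau$ is
$$\gamma(\tau)=\limsup_{n\to\infty}\ \mathrm{inc}_\tau(n)^{1/n}.$$

**Example 2.** Three mutually attacking arguments $a_1,a_2,a_3$ give three preferred extensions. Taking disjoint copies shows that $\gamma(\mathsf{r\text{-}pr})=3^{1/3}$.

Now add self-attacking arguments $s_1,s_2,s_3$ and the attacks $(a_i,s_i)$. The three sets $\{a_i\}$ are semi-stable and have different $\mathsf{Unatt}$. Disjoint copies show that $\gamma(\mathsf{r\text{-}sst})\ge3^{1/6}>1.2$.

Our main result is the following.

**Proposition 1.** *Let $\tau$ satisfy $\sigma$-generalisation. Suppose that*

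- *(T) $\tau$ is tractable and $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, or*
- *(C) $\tau$ has counting width $o(n)$.*

*Then the following hold.*

1. *If $\sigma=\mathsf{sst}$, then $\gamma(\tau)\ge\gamma(\mathsf{r\text{-}sst})$.*
2. *If $\sigma=\mathsf{stg}$, then $\gamma(\tau)=3^{1/3}$.*
3. *If $\sigma=\mathsf{pr}$, then $\gamma(\tau)\ge2^{1/3}$. Moreover, for infinitely many $n$ there is an AF with $n$ arguments and $2^{n/3-o(n)}$ preferred extensions, no two of which are comparable under $\tau$.*

Table 1 summarises these bounds, which we denote by $\gamma_\sigma$.

| $\sigma$ | Lower bound $\gamma_\sigma$ | Rate of $\mathsf{r\text{-}}\sigma$ | Tight |
|---|---|---|---|
| $\mathsf{sst}$ | $\gamma(\mathsf{r\text{-}sst})$ | between $3^{1/6}$ and $3^{1/3}$ | ✓ |
| $\mathsf{stg}$ | $3^{1/3}$ | $3^{1/3}$ | ✓ |
| $\mathsf{pr}$ | $2^{1/3}$ | $3^{1/3}$ | open |

*Table 1: Incomparability rates under (T) or (C).*

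Some complexity assumption is needed in (T), since the total ranking $\mathsf{LD}^\sigma$ is tractable if $\mathsf P=\mathsf{NP}$. In (C), $o(n)$ cannot be replaced by $O(n)$. Indeed, $n$ variables identify a structure among those of size $n$, so $\mathsf{LD}^\sigma$ has counting width at most $n$. There is no analogous bound for the admissible, complete or grounded semantics, because their two-level rankings are tractable.

## 4. Frameworks with Pointers

We attach a small propositional formula to many copies of a fixed AF. If the formula is unsatisfiable, the extensions of the copies survive. Otherwise a model points to one copy and eliminates extensions according to their choice in that copy. Since an address has logarithmic length, a very small formula suffices to separate any two of exponentially many extensions.

All formulas are in conjunctive normal form over a specified set of variables. The size $|\varphi|$ is the number of variables plus the number of clauses. Some variables $z_1,\dots,z_p$ are distinguished, and the *pointer* of an assignment $\mu$ is the word $\mu(z_1)\cdots\mu(z_p)$. We write $\langle x,v\rangle$ for the literal "$x$ has value $v$", and $L_\mu$ for the set of literals true under $\mu$.

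**Definition 5.** The arguments of $\Phi(\varphi)$ are all literals, the clauses of $\varphi$, and an additional clause $x\vee\neg x$ for each variable $x$. Complementary literals attack each other. Each literal attacks the clauses containing it. Each clause attacks itself and all literals.

This is a variant of the standard translation that goes back to Dimopoulos and Torres [6]. In what follows, $r\ge1$ and $J=\{0,1\}^r$.

### 4.1. Semi-stable and Stage Semantics

Let $\sigma\in\{\mathsf{sst},\mathsf{stg}\}$. Fix an AF $H$ with argument set $B=\{b_1,\dots,b_h\}$. Fix $q\ge2$ extensions $S_1,\dots,S_q\in\sigma(H)$ whose sets $U_t=\mathsf{Unatt}_H(S_t)$ are distinct.

Let $H^J$ consist of disjoint copies of $H$ on $B\times J$. Put $p=r+h$. We read a pointer as a pair $(j,U)$, where $j\in J$ consists of the first $r$ bits and $U=\{b_i:\mu(z_{r+i})=1\}$.

**Definition 6.** The AF $G_r(\varphi)$ consists of $H^J$, $\Phi(\varphi)$ and a new argument $g$, with the following additional attacks.

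1. The argument $g$ attacks all literals and clauses, and every literal attacks $g$.
2. For $i\le r$, the literal $\langle z_i,v\rangle$ attacks every $(b,j)$ with $j_i\ne v$.
3. For $i\le h$, the literal $\langle z_{r+i},0\rangle$ attacks $(b_i,j)$ for every $j$.
4. Only if $\sigma=\mathsf{stg}$, every $(b,j)$ attacks every literal.

The family $\mathcal E_r$ consists of the sets
$$E_f=\{g\}\cup\bigcup_{j\in J}\bigl(S_{f(j)}\times\{j\}\bigr),\qquad f:J\to\{1,\dots,q\}.$$

**Example 3.** Take $H=F_1$ and $\sigma=\mathsf{sst}$. Suppose that $E$ chooses $a$ in copy $j$, while $E'$ chooses $b$. Let $\mu$ be a model with pointer $(j,\{s_2,s_3\})$. Then $L_\mu$ is admissible, and its $\mathsf{Unatt}$ is $\{(s_2,j),(s_3,j)\}$. This improves on $E$, but not on $E'$, which attacks both arguments.

### 4.2. Preferred Semantics

An admissible set fails to be preferred only if it has an admissible proper superset. The literals must therefore be compatible with the extension they eliminate. Here we put $h=3$, $q=2$ and $p=r$.

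**Definition 7.** For $\sigma=\mathsf{pr}$, the AF $G_r(\varphi)$ consists of $\Phi(\varphi)$ and arguments $a_j,b_j,s_j$ for $j\in J$, with the following additional attacks.

1. The arguments $a_j$ and $b_j$ attack each other, and $b_j$ attacks $s_j$.
2. Each $s_j$ attacks itself and all literals.
3. The literal $\langle z_i,v\rangle$ attacks every $s_j$ with $j_i\ne v$.

The family $\mathcal E_r$ consists of the sets $E_T=\{b_j:j\in T\}\cup\{a_j:j\notin T\}$ for $T\subseteq J$.

In all three cases $|\mathcal E_r|=q^{2^r}$, and $G_r(\varphi)$ has between $h2^r$ and $h2^r+3|\varphi|+1$ arguments. The constructions share the following property.

**Lemma 2.** *In each construction the following hold.*

1. *If $\varphi$ is unsatisfiable, then $\mathcal E_r\subseteq\sigma(G_r(\varphi))$. For $\sigma=\mathsf{pr}$, equality holds.*
2. *From distinct $E,E'\in\mathcal E_r$ one can compute in polynomial time a word $\pi(E,E')\in\{0,1\}^p$ with this property: if $\varphi$ is satisfiable and all its models have pointer $\pi(E,E')$, then exactly one of $E,E'$ belongs to $\sigma(G_r(\varphi))$.*

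## 5. Lower Bounds for Safe Relations

We use only one property of ties.

**Definition 8.** A base relation $\approx$ is *$\sigma$-safe* if $E\approx_FE'$ implies that both or neither of $E,E'$ belong to $\sigma(F)$. For a fixed construction from Section 4, a formula $\varphi$ *separates* $\mathcal E_r$ if $\approx$ relates no two distinct members of $\mathcal E_r$ in $G_r(\varphi)$.

If $\tau$ satisfies $\sigma$-generalisation, then $\equiv^\tau$ is $\sigma$-safe. We therefore look for unsatisfiable separating formulas of size $o(2^r)$.

### 5.1. Tractable Relations

Suppose that $\varphi$ has at most one model. By Lemma 2, a tie between $E$ and $E'$ certifies that no model has pointer $\pi(E,E')$. This excludes just one of $2^p$ values. If ties were always available, however, repeated hashing would turn them into short proofs of unsatisfiability.

**Lemma 3.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. Let $\approx$ be $\sigma$-safe and tractable, and let $\varepsilon>0$. For infinitely many $r$, some unsatisfiable formula of size at most $2^{\varepsilon r}$ separates $\mathcal E_r$.*

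### 5.2. Relations of Sublinear Counting Width

For counting logic, a single unsatisfiable formula can imitate every pointer.

**Lemma 4.** *For all $k,r\ge1$ there are formulas $\varphi_\bot$ and $\varphi_\pi$, $\pi\in\{0,1\}^p$, all of the same size $O(k+p)$, such that*

1. *$\varphi_\bot$ is unsatisfiable;*
2. *$\varphi_\pi$ is satisfiable, and all its models have pointer $\pi$;*
3. *$(G_r(\varphi_\bot),E,E')$ and $(G_r(\varphi_\pi),E,E')$ are $C^k$-equivalent for all $\pi$ and all $E,E'\in\mathcal E_r$.*

A tie in the first structure carries over to the second, where it is unsafe for a suitable $\pi$.

**Lemma 5.** *Let $\approx$ be $\sigma$-safe and of counting width $o(n)$. For all sufficiently large $r$, some unsatisfiable formula of size $o(2^r)$ separates $\mathcal E_r$.*

Lemmas 2, 3 and 5 give $\gamma(\tau)\ge q^{1/h}$. Proposition 1 follows by choosing $H$ suitably (Appendix B.3).

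## 6. Consequences for the Aggregation of Base Relations

### 6.1. Cardinality-based Instances

Safe relations need not come from efficient rankings. Thus our bounds also limit arbitrarily expensive aggregation methods, provided that their inputs are easy to compute.

**Proposition 6.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. Let $c(F,E)$ be a polynomial-time computable bit string, of length at most $\ell(n)$ on AFs with $n$ arguments. Suppose that some ranking, of any complexity, satisfies $\sigma$-generalisation and ties $E,E'$ whenever $c(F,E)=c(F,E')$. Then*
$$\limsup_{n\to\infty}\ \ell(n)/n\ \ge\ \log_2\gamma_\sigma.$$

Consider a fixed finite sequence of base relations, each comparing a polynomially bounded count that is computable in polynomial time. The counts occupy $O(\log n)$ bits. Both the lexicographic and the Copeland-based combination of [18] tie sets with equal counts. So, under the assumption of Proposition 6, neither combination satisfies $\sigma$-generalisation. For the cardinalities of the four defects in Section 2.2, Lemma 5 gives this conclusion unconditionally.

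This contradicts one statement in Section 6.1.6 of the preprint [18], namely that the cardinality-based ranking $\mathsf{r\text{-}c\text{-}sst}$ satisfies $\mathsf{sst}$-generalisation. That statement can also be refuted directly.

**Example 4.** In $F_1$, the semi-stable extensions $\{a\}$ and $\{b\}$ have empty $\mathsf{Conflicts}$, $\mathsf{Undef}$ and $\mathsf{Condef}$. Their $\mathsf{Unatt}$ sets are $\{s_2,s_3\}$ and $\{s_1\}$. Hence $\mathsf{r\text{-}c\text{-}sst}$ ranks $\{a\}$ strictly below $\{b\}$.

### 6.2. Ties between Preferred Extensions

One might try to improve $\mathsf{r\text{-}pr}$ by tying extensions with equal $\mathsf{Unatt}$, as $\mathsf{r\text{-}sst}$ does. This is already hard for the *stable* extensions, that is, the conflict-free sets with empty $\mathsf{Unatt}$.

**Proposition 7.** *If a tractable ranking satisfies $\mathsf{pr}$-generalisation and always ties all stable extensions, then $\mathsf P=\mathsf{NP}$.*

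## 7. Related Work

The closest work is that of Skiba et al. [17, 18], who introduced the rankings and the generalisation principle and observed that their set-based rankings are not total. We are not aware of an earlier quantitative lower bound on incomparability that covers all efficient rankings. Konieczny et al. [14] compare extensions in order to select some of them. Our bounds do not apply to that task, since it allows extensions to leave the top.

Verifying a preferred, semi-stable or stage extension is $\mathsf{coNP}$-complete (see [6, 10]), and Dunne [8] gave evidence against concise, efficiently searchable encodings of the preferred extensions. Hardness of verification is an obstacle to totality, since one could test a set by comparing it with a known extension. It does not determine how many classes a partial ranking needs.

The proof of Lemma 3 adapts ideas from structural complexity. Pruning a search tree by identifying instances appears in Fortune's work on sparse sets [11]. Sivakumar [16] recovered a unique model from the ability to exclude one value of a logarithmically short word. We use a nondeterministic form of this idea, because a tie may be hard to find. Under our complexity assumption, Buhrman and Hitchcock [3] showed that $\mathsf{NP}$-hard sets have density at least $2^{n^\varepsilon}$ for some $\varepsilon>0$ and infinitely many $n$. In our setting, the pointer construction gives a linear exponent and, for two semantics, its optimal coefficient.

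Lemma 4 uses the method of Cai, Fürer and Immerman [4], in the form for linear equations developed in [1, 2]. Random sparse systems were used for linear lower bounds on counting width by Atserias and Dawar [2]. Reasoning with short sums of equations is familiar from proof complexity [12].

## 8. Conclusion

We have bounded how far incomparability can be reduced while keeping exactly the extensions at the top. Under (T) or (C), the lexicographic rankings have the optimal rate for the semi-stable and stage semantics. For the preferred semantics, the optimal rate lies between $2^{1/3}$ and $3^{1/3}$, and we have not determined it.

The numerical value of $\gamma(\mathsf{r\text{-}sst})$ also remains open. Finding it is a purely combinatorial problem: how many different sets $\mathsf{Unatt}_F(E)$ can the semi-stable extensions of an AF with $n$ arguments have?

## Appendix A. Technical Proofs of Section 4

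**Proof of Lemma 2.** Write $G=G_r(\varphi)$. No conflict-free set contains a clause. Because of the clauses $x\vee\neg x$, we also have:

$(*)$ A conflict-free set of literals attacks every clause if and only if it equals $L_\mu$ for a model $\mu$ of $\varphi$.

**Case $\sigma\in\{\mathsf{sst},\mathsf{stg}\}$.** Call a set *eligible* if it is admissible (for $\mathsf{sst}$) or conflict-free (for $\mathsf{stg}$). An eligible set $D$ *beats* $E$ if $\mathsf{Unatt}_G(D)\subsetneq\mathsf{Unatt}_G(E)$. The sets $U_t$ are distinct and minimal, so none contains another. Since $q\ge2$, they are all nonempty.

The argument $g$ attacks all literals and clauses, and has no attacks to or from $B\times J$. Hence the eligible sets containing $g$ are exactly the sets $\{g\}\cup X$ with $X$ eligible in $H^J$. For these sets,
$$\mathsf{Unatt}_G(\{g\}\cup X)=\mathsf{Unatt}_{H^J}(X).$$
In $H^J$, eligibility and $\mathsf{Unatt}$ are determined copy by copy. Therefore each $E_f$ is eligible and is not beaten by a set containing $g$. Moreover,
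$$\mathsf{Unatt}_G(E_f)=\bigcup_{j\in J}U_{f(j)}\times\{j\}.$$

A set that beats $E_f$ must thus omit $g$ and attack every clause. By $(*)$, its literals form $L_\mu$ for a model $\mu$. This proves (1).

For (2), let $f\ne f'$ and let $j$ be the first address at which they differ. Put $S=S_{f(j)}$, $U=U_{f(j)}$ and $\pi(E_f,E_{f'})=(j,U)$. Suppose that $\varphi$ is satisfiable and all its models have this pointer.

For a model $\mu$, the set $L_\mu$ attacks $g$, all clauses and all other literals. Within $B\times J$ it attacks exactly the arguments outside $U\times\{j\}$. It is conflict-free. For $\mathsf{sst}$ it is also admissible, since it then has no attackers in $B\times J$. Hence $L_\mu$ is eligible and
$$\mathsf{Unatt}_G(L_\mu)=U\times\{j\}.$$
As $|J|\ge2$ and all $U_t$ are nonempty, $L_\mu$ beats $E_f$. So $E_f\notin\sigma(G)$.

Suppose that some $D$ beats $E_{f'}$. By the above and by conflict-freeness, $D=L_\mu\cup(X\times\{j\})$ for a model $\mu$ and some $X\subseteq U$. We claim that $X=\emptyset$.

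For $\mathsf{stg}$, this follows from item 4 of Definition 6.

For $\mathsf{sst}$, the set $X$ is conflict-free and attacks all its attackers in $U$, because $L_\mu$ attacks nothing in $U\times\{j\}$. The set $S$ does not attack $U$. Since $S$ is admissible, $U$ does not attack $S$ either. Every attacker of $X$ in $B\setminus U$ therefore belongs to $S^+$. Thus $S\cup X$ is admissible in $H$. Since $S$ is preferred and disjoint from $U$, we get $X=\emptyset$.

Consequently $\mathsf{Unatt}_G(D)=U\times\{j\}$. As $D$ beats $E_{f'}$, this gives $U_{f(j)}\subseteq U_{f'(j)}$, a contradiction. So $E_{f'}\in\sigma(G)$.

**Case $\sigma=\mathsf{pr}$.** Each $E_T$ is admissible. A conflict-free proper superset can add only literals. If it is admissible, it must attack every clause, so by $(*)$ it equals $E_T\cup L_\mu$ for a model $\mu$.

Let $j$ be the pointer of a model $\mu$. The set $E_T\cup L_\mu$ is conflict-free and attacks all its attackers, except possibly $s_j$. It attacks $s_j$ exactly when $j\in T$. Hence $E_T$ is preferred if and only if no model has its pointer in $T$.

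For (2), take $\pi(E_T,E_{T'})$ to be the first element of $T\mathbin{\triangle}T'$. For (1), let $\varphi$ be unsatisfiable. Then every $E_T$ is preferred. No admissible set contains a literal, so every admissible set is contained in some $E_T$. ∎

## Appendix B. Technical Proofs of Section 5

### B.1. Technical Proofs of Section 5.1

We use the theorem of Valiant and Vazirani [19]. It provides a randomised polynomial-time map on formulas that always preserves unsatisfiability. A satisfiable formula with $N$ variables is mapped to a formula with exactly one model with probability $\Omega(1/N)$.

**Proof of Lemma 3.** Suppose that the conclusion fails for all $r\ge r_0$. A *certificate against* $\pi$ for $\varphi$ is a pair of distinct sets $E,E'\in\mathcal E_r$ such that $E\approx E'$ in $G_r(\varphi)$ and $\pi(E,E')=\pi$. The construction is fixed, so certificates can be checked in time polynomial in $2^r+|\varphi|$. They have two properties.

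- **(a)** For $r\ge r_0$, every unsatisfiable $\varphi$ with $|\varphi|\le2^{\varepsilon r}$ has a certificate against some word. This is our supposition.
- **(b)** If $\varphi$ has exactly one model, there is no certificate against its pointer. This follows from safety and Lemma 2(2).

*Hashing.* Put $P=2^p$. We claim that for every $\Lambda\subseteq\mathbb F_2^i$ with $|\Lambda|>P^2$, some matrix $M\in\mathbb F_2^{p\times i}$ maps $\Lambda$ onto $\mathbb F_2^p$.

Choose $P^2$ nonzero vectors in $\Lambda$ and a uniformly random $M$. Their images are uniform and pairwise independent, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. The number of these vectors mapped to a given word has mean $P$ and variance less than $P$. By Chebyshev's inequality, it is zero with probability less than $1/P$. A union bound over the $P$ words proves the claim.

*A nondeterministic algorithm.* Let $\psi$ be a formula over $y_1,\dots,y_N$. For $M\in\mathbb F_2^{p\times i}$ with $i\le N$, let $\psi_M$ express
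$$\psi\ \wedge\ (z_1,\dots,z_p)^{\mathsf T}=M(y_1,\dots,y_i)^{\mathsf T},$$
using auxiliary variables for partial sums. The models of $\psi_M$ correspond bijectively to those of $\psi$, and $|\psi_M|\le Cp|\psi|$ for an absolute constant $C$.

Choose the least $r\ge r_0$ with $Cp|\psi|\le2^{\varepsilon r}$. Since $p=r+O(1)$, both $2^r$ and $P$ are polynomial in $|\psi|$. Start with a list $\Lambda$ containing only the empty word. For $i=1,\dots,N$, do the following.

1. Replace each word in $\Lambda$ by its two extensions of length $i$.
2. While $|\Lambda|>P^2$, guess a matrix $M$, a word $\pi\in M\Lambda$ and a certificate against $\pi$ for $\psi_M$. Reject if the guess is invalid. Otherwise delete every $v\in\Lambda$ with $Mv=\pi$.

Finally, accept if no word in $\Lambda$ is a model of $\psi$.

The list never exceeds $2P^2$ words, and each pass through step 2 deletes at least one. So the running time is polynomial.

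If $\psi$ is unsatisfiable, the algorithm can always choose $M$ with $M\Lambda=\mathbb F_2^p$, and (a) supplies a certificate. Hence some computation accepts. If $\psi$ has exactly one model, (b) shows that its prefix is never deleted. Hence every computation rejects.

*The collapse.* Given an arbitrary formula with an encoding of $m$ bits, apply the Valiant–Vazirani map independently polynomially many times. For a satisfiable input, we can make the probability that no output has exactly one model smaller than $2^{-m}$. Some choice of random bits therefore works for all inputs of length $m$, and we use it as advice.

With this advice, the input is unsatisfiable if and only if the algorithm has an accepting computation on every output. Thus $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, a contradiction. ∎

### B.2. Technical Proofs of Section 5.2

We use the bijective $k$-pebble game. In each round, Spoiler lifts one of $k$ pairs of pebbles, and Duplicator gives a bijection between the two structures. Spoiler then places the pair on an element and its image. The structures are $C^k$-equivalent if Duplicator can keep the pebbled map a partial isomorphism forever [13].

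**Proof of Lemma 4.** Put $N=14000(k+p)$.

*Sparse vectors.* There are $m_0,\dots,m_{2N-1}\in\mathbb F_2^N$, each of Hamming weight at most $7$, such that the sums $m_I=\sum_{i\in I}m_i$ satisfy
$$\mathrm{wt}(m_I)\ge|I|\qquad\text{whenever }|I|\le14k.\tag{1}$$

To see this, let each $m_i$ be the sum of seven independent, uniformly random unit vectors. Fix $I$ of size $t$, where $1\le t\le N/1000$. Call one of its $7t$ draws a *repeat* if it equals an earlier one. If there are at most $3t$ repeats, at least $7t-6t=t$ coordinates are drawn exactly once, so $\mathrm{wt}(m_I)\ge t$.

The probability of at least $3t$ repeats is at most $2^{7t}(7t/N)^{3t}$. There are at most $(2eN/t)^t$ choices of $I$. The failure probability for size $t$ is therefore at most
$$\bigl(2e\cdot2^7\cdot7^3\,(t/N)^2\bigr)^t\le4^{-t}.$$
These probabilities sum to less than $1$, and $14k\le N/1000$. This proves (1).

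*The formulas.* The vectors have rank at most $N$, and $N\ge p+1$. We can thus renumber them so that $m_0,\dots,m_p$ lie in the span of the others. For $\beta\in\mathbb F_2^{2N}$, consider the following system in $y=(y_1,\dots,y_N)$ and $z_1,\dots,z_p$:
$$m_i\cdot y+z_i=\beta_i\quad(1\le i\le p),\qquad m_i\cdot y=\beta_i\quad(i=0\text{ or }i>p).$$
Each equation involves between one and eight variables. For each assignment $\alpha$ to these variables that violates equation $i$, introduce the clause $c(i,\alpha)$ with literals $\langle x,\alpha(x)+1\rangle$. The resulting formula has size $O(N)$, and its size does not depend on $\beta$.

Let $\varphi_\bot$ correspond to $\beta=(1,0,\dots,0)$, and let $\varphi_\pi$ correspond to $\beta'=(0,\pi,0,\dots,0)$. In both systems, the equations with $i>p$ force $m_i\cdot y=0$ for every $i$. Hence $\varphi_\bot$ is unsatisfiable, and every model of $\varphi_\pi$ has pointer $\pi$. The assignment $y=0$, $z=\pi$ is such a model.

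*Good shifts.* Fix $\pi$ and put $\delta=\beta+\beta'$. For a set $X$ of at most $7k$ of the $y$-variables, let $\mathcal I_X$ consist of the index sets $I$ with $|I|\le7k$ and $\mathrm{supp}(m_I)\subseteq X$. For $I,I'\in\mathcal I_X$, inequality (1) gives
$$|I\mathbin{\triangle}I'|\le\mathrm{wt}(m_I+m_{I'})\le7k.$$
So $\mathcal I_X$ is closed under symmetric difference, and $I\mapsto m_I$ is injective on it. Therefore $W_X=\{m_I:I\in\mathcal I_X\}$ is a subspace of $\mathbb F_2^X$, and $\lambda_X(m_I)=\sum_{i\in I}\delta_i$ is a well-defined linear functional on it.

Call $u\in\mathbb F_2^X$ *good* if $w\cdot u=\lambda_X(w)$ for all $w\in W_X$. The empty vector is good, and restrictions of good vectors are good.

Moreover, if $X\subseteq X'$ and $|X'|\le7k$, every good $u$ on $X$ extends to a good vector on $X'$. Indeed, the functionals $w\mapsto w\cdot u$ on $\mathbb F_2^X$ and $\lambda_{X'}$ on $W_{X'}$ agree on the intersection of their domains, which is $W_X$. They thus have a common linear extension to $\mathbb F_2^{X'}$.

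*Cells.* Partition the arguments of both AFs into corresponding cells, each with a *scope*.

- The two literals of $y_l$ form a cell with scope $\{y_l\}$.
- The clauses of equation $i$ form a cell with scope $\mathrm{supp}(m_i)$.
- Every other argument forms a cell with empty scope.

Let $u$ be good on $X$, and extend it by zero on the pointer variables. On the cells with scope contained in $X$, define
$$\theta_u\langle y_l,v\rangle=\langle y_l,v+u(y_l)\rangle,\qquad\theta_u\,c(i,\alpha)=c(i,\alpha+u),$$
and let $\theta_u$ fix the arguments with empty scope.

If $\mathrm{supp}(m_i)\subseteq X$, then $m_i\cdot u=\delta_i$. So $\alpha$ violates equation $i$ in the first system exactly when $\alpha+u$ violates it in the second. Hence $\theta_u$ maps each of these cells bijectively onto its counterpart.

The map $\theta_u$ preserves complementarity of literals and the occurrence of literals in clauses, in both directions. It fixes the pointer literals. All remaining attacks treat the non-pointer literals alike and the clauses alike. Finally, $E$ and $E'$ contain no literals or clauses. Thus $\theta_u$ is a partial isomorphism.

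*Duplicator's strategy.* Let $X$ be the union of the scopes of the pebbled cells. Duplicator maintains a good $u$ on $X$ such that every pebble pair has the form $(a,\theta_u(a))$.

When Spoiler lifts a pair, she restricts $X$ and $u$ to the remaining scopes. For each cell $K$, she extends $u$ to a good $u_K$ on $X\cup\mathrm{scope}(K)$, a set of at most $7k$ variables. She plays the bijection that acts as $\theta_{u_K}$ on each cell $K$. If Spoiler chooses an element of $K$, she continues with $u_K$. This maintains the invariant, so she wins. ∎

**Proof of Lemma 5.** Let $\kappa(n)=o(n)$ bound the counting width, with $\kappa\ge1$. Apply Lemma 4 with
$$k=\max\{\kappa(n):n\le2h2^r\}=o(2^r).$$
The formulas have size $o(2^r)$. For large $r$, their AFs therefore have at most $2h2^r$ arguments.

Suppose that distinct $E,E'\in\mathcal E_r$ are related in $G_r(\varphi_\bot)$. By $C^k$-equivalence, they are also related in $G_r(\varphi_\pi)$ for $\pi=\pi(E,E')$. By Lemma 2(2), exactly one of them is an extension there. This contradicts safety, so $\varphi_\bot$ separates $\mathcal E_r$. ∎

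### B.3. Proof of Proposition 1

The relation $\equiv^\tau$ is $\sigma$-safe, and it inherits tractability or the bound on counting width from $\tau$. Fix a construction from Section 4. Apply Lemma 3 with $\varepsilon=1/2$ in case (T), and Lemma 5 in case (C).

For infinitely many $r$, we obtain an unsatisfiable formula $\varphi$ that separates $\mathcal E_r$ and for which $G_r(\varphi)$ has $(h+o(1))2^r$ arguments. By Lemma 2(1), the $q^{2^r}$ members of $\mathcal E_r$ are most plausible. No two are tied, so they are pairwise incomparable. Hence
$$\gamma(\tau)\ge q^{1/h}.\tag{2}$$

**Case $\sigma=\mathsf{sst}$.** Take any $n$ with $q=\mathrm{inc}_{\mathsf{r\text{-}sst}}(n)\ge2$. Some $H$ with $h\le n$ arguments has $q$ semi-stable extensions with distinct $\mathsf{Unatt}$. By (2),
$$\gamma(\tau)\ge\mathrm{inc}_{\mathsf{r\text{-}sst}}(n)^{1/n}.$$
This holds for all $n\ge5$ by Example 1, so $\gamma(\tau)\ge\gamma(\mathsf{r\text{-}sst})$.

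**Case $\sigma=\mathsf{stg}$.** Let $H$ be the directed cycle of length three. Its three singletons are stage extensions with distinct $\mathsf{Unatt}$. So (2) gives $\gamma(\tau)\ge3^{1/3}$. The bound of $3^{n/3}$ on the number of extensions gives equality.

**Case $\sigma=\mathsf{pr}$.** Here $q=2$ and $h=3$, so (2) gives $\gamma(\tau)\ge2^{1/3}$. By Lemma 2(1), $\mathcal E_r$ is the set of all preferred extensions of $G_r(\varphi)$, which proves the remaining claim. ∎

## Appendix C. Technical Proofs of Section 6

**Proof of Proposition 6.** Equality of the strings $c(F,\cdot)$ is a tractable $\sigma$-safe relation. By Lemma 3, for infinitely many $r$ the members of $\mathcal E_r$ receive distinct strings in an AF with $n=(h+o(1))2^r$ arguments. Thus $2^{\ell(n)+1}>q^{2^r}$, and
$$\limsup_{n\to\infty}\ \ell(n)/n\ge(\log_2q)/h.$$
The choices of $q$ and $h$ in Appendix B.3 complete the proof. ∎

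**Proof of Proposition 7.** Let $\varphi$ have at least one variable. Add two mutually attacking arguments $g,g'$ to $\Phi(\varphi)$, and let $g$ attack all literals and clauses. By $(*)$, the admissible sets are $\emptyset$, $\{g\}$, $\{g'\}$ and the sets $\{g'\}\cup L_\mu$ for models $\mu$. The sets $\{g\}$ and $\{g'\}\cup L_\mu$ are stable.

If $\varphi$ is unsatisfiable, then $\{g'\}$ is preferred, so no set is strictly above it. If $\varphi$ is satisfiable, then $\{g'\}$ is not preferred. By finiteness, it lies strictly below some preferred extension. That extension is stable and hence tied with $\{g\}$.

Thus $\{g\}$ is strictly above $\{g'\}$ if and only if $\varphi$ is satisfiable. Two comparisons therefore decide satisfiability in polynomial time. ∎
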